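# Differentially Private Pseudonymized Datasets

Claude

*Autonomous unpublished manuscript*

### Or, Which symmetries make a whole dataset safe to publish

***Abstract*—A password frequency list describes a dataset completely, up to a renaming of the passwords. Blocki, Datta and Bonneau showed that such a list can be released with differential privacy at a cost of $O(\sqrt N)$ changes to its $N$ users. We solve the corresponding problem for every notion of renaming, that is, for every permutation group $G$ on a countably infinite data universe. For any fixed $G$, $\epsilon>0$ and $\delta<1$, the optimal worst-case distortion is $\Theta(\min\{N,\log u_G(N)\})$, where $u_G(N)$ counts datasets of at most $N$ users up to renaming. The possible rates are exactly $N^{k/(k+1)}$, $N/(\log\cdots\log N)^{1/k}$ and $N$, with $k$ a positive integer. Sublinear distortion is possible if and only if the closure of $G$ is the automorphism group of a monadically stable $\omega$-categorical structure. In that case a mechanism with $\delta=0$ attains the optimal rate, and it runs in polynomial time when records are written in suitable coordinates. The proof combines new reconstruction bounds with known structure theorems from model theory.**

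## I. Introduction

Organizations often protect data by replacing values with pseudonyms and discarding the key. The Yahoo! password corpus was collected in this way [6]. What survives is the dataset up to an unknown permutation of the passwords, which is its frequency list. Other schemes keep more structure: an attribute in the clear, a second hashed column, the order of the values, or the differences between timestamps. In an idealized form, each scheme is a group $G$ of permutations of the data universe, and it reveals the $G$-orbit of the dataset.

Pseudonyms alone do not protect users from an adversary with background knowledge [19]. However, Blocki, Datta and Bonneau [4] discovered that they can make rigorous privacy cheap. A differentially private copy of a labeled password dataset must, in the worst case, alter a constant fraction of the $N$ records. For the frequency list, $O(\sqrt N)$ alterations suffice. The reason is that there are only $e^{O(\sqrt N)}$ frequency lists, and the exponential mechanism [18] pays the logarithm of that number.

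Suppose that a provider wants to go further. It might report how many younger and how many older users chose each unnamed password. It might report which unnamed password each user switched from and to. It might publish order-preserving pseudonyms of account creation times. Which of these releases are affordable? When the counting argument fails, could a better mechanism succeed?

*Contributions:* We answer these questions for every permutation group on a countably infinite universe. Throughout, the group and the privacy parameters are fixed while $N$ grows.

First, we prove that the counting argument of [4] is always optimal up to a constant factor. If it gives nothing better than linear distortion, then no $(\epsilon,\delta)$-differentially private mechanism does, for any $\epsilon<\infty$ and $\delta<1$.

Second, we identify the groups that allow sublinear distortion. They are built from finite sets by disjoint unions, nested hashing and finite-index extensions. By theorems of Lachlan [16] and Bodor [5], these are the groups of monadically stable $\omega$-categorical structures. Two integers read off from the construction determine the optimal rate. Table I gives examples.

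Third, for each of these groups we give a polynomial time mechanism with pure differential privacy and the optimal rate. It assumes that records are written in the coordinates supplied by the construction.

| What is kept about each user | Optimal distortion |
|---|---|
| Hashed password (known [1], [4]) | $\Theta(\sqrt N)$ |
| Hashed password, and a clear attribute with $k$ values | $\Theta(N^{k/(k+1)})$ |
| Hashed employer, and password hashed with a separate key per employer | $\Theta(N/\log N)$ |
| Two hashed columns, with one key or two | $\Theta(N)$ |
| Order-preserving pseudonym | $\Theta(N)$ |
| Timestamp shifted by a common secret offset | $\Theta(N)$ |

TABLE I: Consequences of Theorem 1.

## II. Background

### A. Datasets up to Symmetry

Let $X$ be a nonempty countable set and let $G$ be a group of permutations of $X$. A *dataset* is a finitely supported function $D:X\to\mathbb N$, where $D(x)$ is the number of users with value $x$. We write $|D|=\sum_xD(x)$ and $\mathcal D_N=\{D:|D|\le N\}$. The dataset with one user at $x$ is $\mathbf 1_x$. The group acts by $(gD)(gx)=D(x)$, and $u_G(N)\le\infty$ denotes its number of orbits on $\mathcal D_N$. For finite $P\subseteq X$, the subgroup fixing every point of $P$ is $G_P$. Logarithms are natural, and $\log^{(j)}$ is the $j$-fold iterate.

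*a) Measuring Utility:* We use the pseudometric
$$\mathbf{dist}_G(D,D')=\min_{g\in G}\|gD-D'\|_1 .$$
For $G=\mathrm{Sym}(X)$ this is the L1 distance between frequency lists, which is twice the distance of [4]. In general it is the largest value of $|q(D)-q(D')|$ over all $G$-invariant statistics $q$ of sensitivity one. The maximum is attained by $q=\mathbf{dist}_G(\cdot,D)$.

The *closure* of $G$ consists of the permutations that agree on each finite set with some element of $G$. Passing to the closure changes neither $\mathbf{dist}_G$ nor $u_G$.

### B. Differential Privacy

Datasets $D,D'$ are *neighbors* if $\|D-D'\|_1=1$.

**Definition 1.** [11] *A randomized mechanism $\mathcal A$ on $\mathcal D_N$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all neighbors $D,D'\in\mathcal D_N$ and all sets $S$. We omit $\delta$ when it is zero.*

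We write $\mathrm{Geo}(\epsilon)$ for the distribution on $\mathbb Z$ with mass proportional to $e^{-\epsilon|t|}$ at $t$.

### C. Hierarchical Groups

We use three operations on permutation groups.

- *Union.* If $H_1,H_2$ act on $X_1,X_2$, then $H_1\times H_2$ acts on the disjoint union $X_1\sqcup X_2$.
- *Nesting.* If $H$ acts on $X$, then the wreath product $H^*$ consists of all maps $(x,j)\mapsto(h_jx,\pi(j))$ of $X\times\mathbb N$, with $h_j\in H$ and $\pi\in\mathrm{Sym}(\mathbb N)$. The sets $X\times\{j\}$, and the parts of a dataset that lie in them, are called *blocks*. Thus the block identifier is hashed, and each block is pseudonymized with its own key.
- *Finite extension.* We pass from $H$ to a group on the same set that contains $H$ with finite index.

**Definition 2.** *Let $\mathcal H$ be the smallest class that contains all permutation groups on nonempty finite sets and is closed under isomorphism of permutation groups and these three operations. A group is* hierarchical *if its closure lies in $\mathcal H$.*

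A construction of a group in $\mathcal H$ has a *shape* $(r,k)$, defined as follows.

- A group on $k$ points has shape $(0,k)$.
- Nesting turns $(r,k)$ into $(r+1,k)$.
- A union with an infinite part has the lexicographically larger of the two shapes.
- A finite extension keeps the shape.

Theorem 1 will imply that the shape depends only on the group. For large $N$, put $\rho_{r,k}(N)=N\alpha_{r,k}(N)$, where
$$\alpha_{0,k}(N)=\frac1N,\qquad \alpha_{1,k}(N)=N^{-1/(k+1)},\qquad \alpha_{r,k}(N)=\big(\log^{(r-1)}N\big)^{-1/k}\quad(r\ge2).$$
Each $\alpha_{r,k}$ is decreasing. For $r\ge1$, the order of growth of $\rho_{r,k}$ increases strictly with the lexicographic order on shapes.

**Fact 1.** *If $r\ge1$ and $\rho_{r,k}(s)=\Theta(\log N)$, then $s=O(\log^2N)$ and $\alpha_{r,k}(s)=\Theta(\alpha_{r+1,k}(N))$.*

Indeed, $s=\Theta((\log N)^{(k+1)/k})$ when $r=1$, and $\log s\sim\log\log N$ when $r\ge2$.

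### D. Goal

We want to determine
$$\mathrm{opt}_G(N)=\inf_{\mathcal A}\ \sup_{D\in\mathcal D_N}\mathbb E\big[\mathbf{dist}_G(D,\mathcal A(D))\big],$$
where $\mathcal A$ ranges over all $(\epsilon,\delta)$-differentially private mechanisms that output a dataset. These mechanisms may read the true labels and may take unlimited time. Implicit constants may depend on $G$, $\epsilon$ and $\delta$.

## III. Optimality of the Exponential Mechanism

**Theorem 1.** *Let $G$ be any permutation group on a countably infinite set, and fix $\epsilon>0$ and $0\le\delta<1$. Then, as $N\to\infty$,*
$$\mathrm{opt}_G(N)=\Theta\big(\min\{N,\log u_G(N)\}\big).$$
*More precisely:*

1. *If $G$ is hierarchical of shape $(r,k)$, then $\mathrm{opt}_G(N)$ and $\log u_G(N)$ are both $\Theta(\rho_{r,k}(N))$. Every shape with $r,k\ge1$ occurs.*
2. *Otherwise $\mathrm{opt}_G(N)=\Theta(N)$ and $\log u_G(N)=\Omega(N)$.*

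*a) The Upper Bound:* This is the argument of [4]. If $u_G(N)$ is finite, fix one representative of each orbit on $\mathcal D_N$. Output the representative $Y$ with probability proportional to $\exp(-\epsilon\,\mathbf{dist}_G(D,Y)/2)$. This is $\epsilon$-differentially private [18]. Some representative is at distance zero, so the distortion is at least $t$ with probability at most $u_G(N)e^{-\epsilon t/2}$. We can also output the empty dataset. Hence
$$\mathrm{opt}_G(N)\le\min\Big\{N,\ \tfrac2\epsilon\big(1+\log u_G(N)\big)\Big\}.\tag{1}$$

The next estimate is essentially part of Braunfeld's classification of orbit growth [7]. The appendix has a short proof.

**Lemma 1.** *If $G\in\mathcal H$ has shape $(r,k)$ with $r\ge1$, then $\log u_G(N)=O(\rho_{r,k}(N))$.*

*b) Three Obstructions:* A large number of orbits does not by itself give a lower bound, because the orbits might cluster around a few datasets. We need configurations that still carry information after a small fraction of the users has been changed.

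A *ladder* of length $m$ for a relation $R\subseteq X^2$ consists of points $a_i,b_j$, for $i,j\in[m]$, such that
$$R(a_i,b_j)\iff i\le j.$$
A *grid* of side $n$ for $R\subseteq X^\ell\times X^\ell\times X$ consists of tuples $\bar a_i,\bar b_j$ and points $c_{ij}$, for $i,j\in[n]$, such that
$$R(\bar a_i,\bar b_j,c_{i'j'})\iff(i,j)=(i',j').$$

**Lemma 2.** *If $G$ is not hierarchical, then at least one of the following holds.*

- *(a) For some finite $P$, the group $G_P$ has infinitely many orbits on $X$.*
- *(b) For some finite $P$, the group $G_P$ preserves a relation with ladders of every length.*
- *(c) The group $G$ preserves a relation with grids of every side.*

This is the only step that uses model theory. We derive it from known theorems in the appendix. Section IV proves the following two results.

**Theorem 2.** *Fix $\epsilon>0$ and $0\le\delta<1$. Each of (a), (b) and (c) implies $\mathrm{opt}_G(N)=\Omega(N)$.*

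**Theorem 3.** *Fix $\epsilon>0$ and $0\le\delta<1$. If $G\in\mathcal H$ has shape $(r,k)$ with $r\ge1$, then $\mathrm{opt}_G(N)=\Omega(\rho_{r,k}(N))$.*

*Proof of Theorem 1:* If $G$ is hierarchical, replace it by its closure. Since $X$ is infinite, $r\ge1$. Theorem 3, inequality (1) and Lemma 1 give both estimates in part 1. Nesting a group on $k$ points $r$ times gives shape $(r,k)$. If $G$ is not hierarchical, Lemma 2 and Theorem 2 give $\mathrm{opt}_G(N)=\Omega(N)$, and (1) gives the rest of part 2. ∎

## IV. Lower Bounds

### A. Spread Codes

We hide a string of bits in a dataset, with one user per bit. An adversary who sees the dataset only up to $G$ may be unable to locate any particular bit. It is enough that the adversary can narrow down the whole string.

**Definition 3.** *A* code *of length $m$ is a family of datasets $(D_z)_{z\in\{0,1\}^m}$ in which flipping one bit of $z$ gives a neighboring dataset. It is* $(\lambda,\gamma)$-spread *for $G$ if, for every $z'$,*
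$$\sum_z e^{-\lambda\,\mathbf{dist}_G(D_z,D_{z'})}\le e^{\gamma m}.$$
*The group $G$* supports rate *$\rho$ if for every $\gamma\in(0,1)$ there are $\lambda,c>0$ such that, for all large $N$, the set $\mathcal D_N$ contains a $(\lambda,\gamma)$-spread code of length at least $c\rho(N)$.*

Let $Y$ be any dataset and let $D_{z'}$ be a codeword closest to it. The triangle inequality gives $\mathbf{dist}_G(D_z,D_{z'})\le2\,\mathbf{dist}_G(D_z,Y)$. So a $(\lambda,\gamma)$-spread code satisfies
$$\sum_z e^{-2\lambda\,\mathbf{dist}_G(D_z,Y)}\le e^{\gamma m}\qquad\text{for every dataset }Y.\tag{2}$$

**Lemma 3.** *If $G$ supports rate $\rho$, then $\mathrm{opt}_G(N)=\Omega(\rho(N))$ for all fixed $\epsilon>0$ and $0\le\delta<1$.*

*Proof:* Put $p=(1-\delta)/(1+e^\epsilon)$ and take a $(\lambda,p/2)$-spread code in $\mathcal D_N$ of length $m\ge c\rho(N)$. Let $Z$ be uniform in $\{0,1\}^m$, and let $Y=\mathcal A(D_Z)$ for a private mechanism $\mathcal A$.

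Fix the bits $Z_{-i}$ other than $Z_i$. The two error probabilities $e_0,e_1$ of any test for $Z_i$ satisfy $1-e_0\le e^\epsilon e_1+\delta$ and $1-e_1\le e^\epsilon e_0+\delta$. Their average is therefore at least $p$. Applied to the Bayes test, this shows that the posterior probability $q$ of $Z_i=1$ satisfies $\mathbb E\min\{q,1-q\}\ge p$. A bit of bias $q$ has entropy at least $\min\{q,1-q\}$. Hence
$$\mathrm H(Z\mid Y)\ge\sum_i\mathrm H(Z_i\mid Y,Z_{-i})\ge pm.$$

Every distribution $\mu$ on $\{0,1\}^m$ and every function $f$ satisfy Gibbs' inequality $\mathrm H(\mu)\le\mathbb E_\mu f+\log\sum_ze^{-f(z)}$. Apply it to the law of $Z$ given $Y$, with $f(z)=2\lambda\,\mathbf{dist}_G(D_z,Y)$. By (2),
$$\mathrm H(Z\mid Y)\le2\lambda\,\mathbb E\big[\mathbf{dist}_G(D_Z,Y)\big]+pm/2 .$$
The expected distortion is thus at least $pm/(4\lambda)$. ∎

We will use two sufficient conditions for a code to be spread.

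- **(S1)** If $\mathbf{dist}_G(D_z,D_{z'})\ge\|z-z'\|_1$ for all $z,z'$, then the code is $(\log(1/\gamma),\gamma)$-spread. The sum in Definition 3 is at most $(1+\gamma)^m$.
- **(S2)** If each $z'$ has at most $e^{\gamma m/2}$ strings $z$ with $\mathbf{dist}_G(D_z,D_{z'})\le\eta m$, then the code is $(1/\eta,\gamma)$-spread, provided $m$ is large in terms of $\gamma$. The sum is at most $e^{\gamma m/2}+2^me^{-m}$.

### B. Each Obstruction Forces Linear Distortion

We first show that finitely many points can be pinned down by making them popular.

**Lemma 4.** *If $P$ is finite and $G_P$ supports rate $N$, then so does $G$.*

*Proof:* Write $P=\{p_1,\dots,p_t\}$. Given a code $(D_z)$ in $\mathcal D_N$, put $E_z=D_z+\sum_j2jN\,\mathbf 1_{p_j}$. These datasets have $O(N)$ users. The count of $p_j$ lies in $[2jN,(2j+1)N]$, and all other counts lie in $[0,N]$.

If $g$ moves some $p_j$, then $\|gE_z-E_{z'}\|_1\ge N$. If $g\in G_P$, the added users cancel. Since $\mathbf{dist}_{G_P}(D_z,D_{z'})\le2N$, we get
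$$\mathbf{dist}_G(E_z,E_{z'})\ge\tfrac12\,\mathbf{dist}_{G_P}(D_z,D_{z'}).$$
So a $(\lambda,\gamma)$-spread code for $G_P$ gives a $(2\lambda,\gamma)$-spread code for $G$. ∎

**Lemma 5.** *A group $G$ that preserves a relation $R$ with ladders of every length supports rate $N$.*

*Proof:* In a ladder the $a_i$ are distinct, and so are the $b_j$. From a long ladder we can greedily choose $a_{i_1},b_{j_1},a_{i_2},b_{j_2},\dots$ with $i_1<j_1<i_2<j_2<\cdots$, skipping points that were already chosen. So for every $m$ there is a ladder of length $m$ whose $2m$ points are distinct.

Put $D_z(a_i)=1+z_i$ and $D_z(b_i)=3$, with zero elsewhere. Then $|D_z|\le5m$.

Suppose that $\|gD_z-D_{z'}\|_1\le d=\lfloor\eta m\rfloor$. Call $i$ *good* if $D_{z'}(ga_i)=D_z(a_i)$ and $D_{z'}(gb_i)=3$. At least $m-d$ indices are good. For each good $i$ there are $\sigma(i),\tau(i)$ with
$$ga_i=a_{\sigma(i)},\qquad gb_i=b_{\tau(i)},\qquad z'_{\sigma(i)}=z_i.$$
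If $i<i'$ are good, then $R(a_i,b_i)$ holds and $R(a_{i'},b_i)$ fails. Since $g$ preserves $R$, this gives $\sigma(i)\le\tau(i)<\sigma(i')$.

Thus $z$ and $z'$ have a common subsequence of length $m-d$. For a given $z'$, at most $\binom md^22^d$ strings $z$ have this property. This is at most $e^{\gamma m/2}$ when $\eta$ is small in terms of $\gamma$, so (S2) applies. ∎

**Lemma 6.** *A group $G$ that preserves a relation $R\subseteq X^\ell\times X^\ell\times X$ with grids of every side supports rate $N$.*

*Proof:* Take a grid of side $n$ and put $m=n^2$. The points $c_{ij}$ are distinct, but the tuples may overlap each other and may contain some $c_{ij}$. Let $F(x)$ be $n$ times the number of tuples in the list $\bar a_1,\dots,\bar a_n,\bar b_1,\dots,\bar b_n$ that contain $x$. The support $S$ of $F$ has at most $2\ell n$ points. Put
$$D_z=F+\sum_{i,j}z_{ij}\mathbf 1_{c_{ij}},\qquad\text{so that }|D_z|\le(2\ell+1)m.$$

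Fix $z'$ and let $V$ be the support of $D_{z'}$. Suppose that $\|gD_z-D_{z'}\|_1\le d=\eta m$. We show that a short description of $g$ nearly determines $z$.

Let $I$ be the set of $i$ for which all entries of $g\bar a_i$ lie in $V$. Define $J$ in the same way from the $\bar b_j$. Say that $y\in V$ *witnesses* $(i,j)\in I\times J$ if $(i,j)$ is the only pair in $I\times J$ for which $R(g\bar a_i,g\bar b_j,y)$ holds. Let $K$ be the set of pairs that have a witness.

The set $K$ is determined by the partial map from $S$ to $V$ that $g$ induces. There are at most $(|V|+1)^{|S|}=e^{O(n\log n)}$ such maps. We now count the pairs at which $z$ can differ from the indicator of $K$.

1. *Pairs outside $I\times J$.* Each $x\in S$ with $gx\notin V$ contributes at least $F(x)$ to $\|gD_z-D_{z'}\|_1$. By the definition of $F$, at most $d/n$ of the $2n$ tuples contain such a point. So there are at most $d$ pairs outside $I\times J$.

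2. *Pairs in $(I\times J)\setminus K$ with $z_{ij}=1$.* Here $gc_{ij}\notin V$, since otherwise $gc_{ij}$ would be a witness. Each such pair contributes at least one to the norm, so there are at most $d$.

3. *Pairs in $K$ with $z_{ij}=0$.* Let $y$ be a witness. The point $g^{-1}y$ cannot be a $c_{i'j'}$ with $z_{i'j'}=1$, because the grid condition would force $(i',j')=(i,j)$. So either $g^{-1}y\in S$ or $D_z(g^{-1}y)=0$. At most $|S|$ points $y\in V$ are of the first kind and at most $d$ are of the second. Distinct pairs have distinct witnesses, so there are at most $|S|+d$ such pairs.

The number of possible strings $z$ is therefore at most
$$e^{O(n\log n)}\sum_{t\le3\eta m+2\ell n}\binom mt .$$
This is at most $e^{\gamma m/2}$ when $\eta$ is small in terms of $\gamma$ and $n$ is large. So (S2) applies. ∎

*Proof of Theorem 2:* In case (a), choose $x_1,\dots,x_N$ in distinct $G_P$-orbits and put $D_z=\sum_iz_i\mathbf 1_{x_i}$. The number of users in each orbit is invariant, so (S1) shows that $G_P$ supports rate $N$. In case (b), Lemma 5 shows the same. In both cases Lemma 4 passes this to $G$. In case (c), we use Lemma 6. Lemma 3 completes the proof. ∎

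### C. Lower Bounds for Hierarchical Groups

*Proof of Theorem 3:* By Lemma 3, it suffices to show that $G$ supports the rate of its shape. We use induction on the construction of $G$.

*Union.* Place the code in the part with the larger shape. Distances between codewords do not change.

*Finite extension.* Let $G=g_1H\cup\dots\cup g_qH$. Then $\mathbf{dist}_G(D,D')=\min_i\mathbf{dist}_H(D,g_i^{-1}D')$. By (2), a code that is $(\lambda,\gamma)$-spread for $H$ satisfies
$$\sum_ze^{-2\lambda\,\mathbf{dist}_G(D_z,D_{z'})}\le qe^{\gamma m}.$$
For large $m$ it is $(2\lambda,2\gamma)$-spread for $G$. This suffices because $\gamma$ is arbitrary.

*Nesting a group on $k$ points.* Use one block for each $k$-element subset $v=\{v_1>\dots>v_k\}$ of $[L]$. Give its $k$ points the counts
$$(2v_1+z_v,\ 2v_2,\ \dots,\ 2v_k).$$
The multiset of these counts determines both $v$ and $z_v$. So if $z_v\ne z'_v$, block $v$ of $D_z$ matches no block of $D_{z'}$, and it contributes at least one to the distance. Thus (S1) applies. The code has length $\binom Lk$ and uses $O(L^{k+1})$ users, which gives rate $N^{k/(k+1)}$.

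*Nesting an infinite group.* Let $G=H^*$, where $H$ has shape $(r,k)$ with $r\ge1$. We must obtain rate $\rho_{r+1,k}$. The idea is to make each block long enough that guessing its position is cheap compared with the bits that it holds.

Given $\gamma$, let $\lambda,c$ be the constants for $H$. Choose $s$ with $c\rho_{r,k}(s)\ge(\log N)/\gamma$ and $\rho_{r,k}(s)=\Theta(\log N)$. Let $(D_w)$ be a $(\lambda,\gamma)$-spread code for $H$ in $\mathcal D_s$ of length $m\ge c\rho_{r,k}(s)$.

Put $T=\lfloor N/s\rfloor$. For $z=(z_1,\dots,z_T)\in(\{0,1\}^m)^T$, let $E_z$ have blocks $D_{z_1},\dots,D_{z_T}$. This is a code in $\mathcal D_N$. By Fact 1, its length is
$$mT=\Omega(N\alpha_{r,k}(s))=\Omega(\rho_{r+1,k}(N)).$$

Fix $z'$. Let $Y_j=D_{z'_j}$ for $j\in[T]$, and let $Y_0$ be empty. An element of $G$ sends each block of $E_z$ to a position at which $E_{z'}$ holds one of $Y_0,\dots,Y_T$. Therefore
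$$\mathbf{dist}_G(E_z,E_{z'})\ge\min_{\pi:[T]\to\{0,\dots,T\}}\ \sum_{t=1}^T\mathbf{dist}_H(D_{z_t},Y_{\pi(t)}).$$
Summing over $\pi$ and applying (2) in each block, we get
$$\sum_ze^{-2\lambda\,\mathbf{dist}_G(E_z,E_{z'})}\le(T+1)^Te^{\gamma mT}\le e^{2\gamma mT},$$
because $T+1\le N\le e^{\gamma m}$. So the code is $(2\lambda,2\gamma)$-spread. ∎

## V. An Efficient Mechanism

The exponential mechanism ranges over superpolynomially many orbits. We now reach the same rates efficiently with a different mechanism.

A *schema* is a construction that starts from trivial groups on finite sets and uses only union and nesting. A record in a schema is a bounded list of finite tags and block identifiers.

Take a construction of $G\in\mathcal H$, replace its initial finite groups by trivial groups, and omit the finite extensions. Union and nesting preserve inclusion of groups. So we obtain a schema of the same shape whose group $G_0$ is a subgroup of $G$, once the two universes are identified. Since $\mathbf{dist}_G\le\mathbf{dist}_{G_0}$, a mechanism for the schema also serves $G$.

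**Theorem 4.** *Fix $\epsilon>0$ and a schema of shape $(r,k)$. There is an $\epsilon$-differentially private mechanism on $\mathcal D_N$ with expected distortion $O(\rho_{r,k}(N))$. Given records in the coordinates of the schema, it runs in expected time polynomial in $N$ and the input length, counting each draw of geometric noise as one step.*

The mechanism is recursive. On a finite set it adds $\mathrm{Geo}(\epsilon)$ noise to each count and clips the result to $[0,N]$. On a union it treats the two parts separately. Algorithm 1 handles a nested group $H^*$. For $N$ below a constant it simply returns the empty dataset. Otherwise it uses the following objects.

- $\mathcal B_t$ is the $(\epsilon/4)$-differentially private mechanism for $H$ on $\mathcal D_t$.
- $D|_t$ keeps the first $\min\{t,|D|\}$ users of $D$ in a fixed lexicographic order of the universe. If $D,D'$ are neighbors, then $D|_t$ and $D'|_t$ are joined by at most two neighbor steps inside $\mathcal D_t$.
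- $\Gamma$ is the graph whose vertices are the $H$-orbits on $\mathcal D_{2s}$, for a threshold $s\le N$. Two orbits are adjacent if they contain neighboring datasets. We orient each edge $e=(\tau,\tau')$ and put $\partial e=\mathbf 1_{\tau'}-\mathbf 1_\tau$.
- For an integer vector $v$ on the vertices of $\Gamma$ with sum zero, $W(v)$ is the least value of $\|f\|_1$ over integer flows $f$ with $\sum_ef_e\,\partial e=v$.

**Algorithm 1** Release for a nested group $H^*$

1. Pad the nonempty blocks of $D$ with empty blocks until there are exactly $N$. List them in uniformly random order as $D_1,\dots,D_N$.
2. Put $n_j=|D_j|+\xi_j$, with independent $\xi_j\sim\mathrm{Geo}(\epsilon/2)$. Call $j$ *heavy* if $n_j>s$ and *light* otherwise.
3. For each heavy $j$, put $t_j=\min\{2n_j,N\}$ and output the block $\mathcal B_{t_j}(D_j|_{t_j})$.
4. Let $h(\tau)$ be the number of light $j$ with $D_j|_{2s}\in\tau$. Put $\tilde h=h+\sum_e\zeta_e\,\partial e$, with independent $\zeta_e\sim\mathrm{Geo}(\epsilon/4)$.
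5. Among nonnegative integer vectors with the same sum as $\tilde h$, find $\hat h$ minimizing $W(\hat h-\tilde h)$. For each $\tau$, output $\hat h(\tau)$ copies of a fixed representative of $\tau$.

The output blocks receive fresh consecutive identifiers.

*Proof of Theorem 4:* The finite case is standard. In a union, each user affects only one part and the distortions add. It remains to analyze Algorithm 1. Let $H$ have shape $(r,k)$, so that the target is $\rho_{r+1,k}$.

*Privacy.* For neighboring inputs, we can couple the lists in step 1 so that they differ by one user in one position $j$. Step 2 is then $(\epsilon/2)$-differentially private. Fix its output.

If $j$ is heavy, the input to one call of $\mathcal B$ moves by at most two neighbor steps, which costs $\epsilon/2$. If $j$ is light, $h$ changes by a sum of at most two vectors $\pm\partial e$. A shift of $\zeta$ with L1 norm at most two cancels this change, which again costs $\epsilon/2$. The rest is post-processing, so the total is $\epsilon$.

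*Distortion.* There are three contributions.

First, truncation affects block $j$ only if $|D_j|>2\max\{n_j,s\}$. In that case $|\xi_j|>|D_j|/2>s$, so the loss is at most $2|\xi_j|\le2\xi_j^2/s$. The expected total is $O(N/s)=O(N\alpha_{r,k}(s))$.

Second, a heavy block has $s\le t_j\le2n_j$. By induction, its conditional expected distortion is $O(t_j\alpha_{r,k}(t_j))=O(n_j\alpha_{r,k}(s))$. The sum of $n_j$ over heavy blocks is at most $N+\sum_j|\xi_j|$, which has expectation $O(N)$. The expected total is $O(N\alpha_{r,k}(s))$.

Third, decompose an optimal flow for $\hat h-h$ into paths. Moving a block along one edge of $\Gamma$ changes one user. So the distortion on the truncated light blocks is at most
$$W(\hat h-h)\le W(\hat h-\tilde h)+W(\tilde h-h)\le2W(\tilde h-h)\le2\|\zeta\|_1.$$

Altogether, the expected distortion is
$$O\big(N\alpha_{r,k}(s)+|E(\Gamma)|\big).\tag{3}$$

If $r=0$, then $\Gamma$ is part of the lattice $\mathbb Z^k$ and has $O(s^k)$ edges. With $s=\lceil N^{1/(k+1)}\rceil$, the bound (3) is $O(N^{k/(k+1)})$.

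If $r\ge1$, Lemma 1 lets us choose $s$ with $\rho_{r,k}(s)=\Theta(\log N)$ and $u_H(2s)\le N^{1/4}$. Then $|E(\Gamma)|\le\sqrt N$, and (3) is $O(\rho_{r+1,k}(N))$ by Fact 1.

*Running time.* Sorting blocks recursively gives a canonical form for each orbit of a schema. Every vertex and edge of $\Gamma$ can be represented with block identifiers in $[2s]$. We can therefore build $\Gamma$ by breadth-first search from the empty dataset, trying polynomially many insertions at each vertex. The graph has polynomial size, and step 5 is a minimum cost flow problem on it. Each call makes at most $N$ recursive calls, and the depth of the recursion is constant. ∎

## VI. Applications

*a) The Schemes in Table I:* A hashed password with a clear $k$-valued attribute is the nesting of the trivial group on $k$ points. Its shape is $(1,k)$, and $k=1$ is the frequency list. Hashed employers with separate password keys give $\mathrm{Sym}(\mathbb N)^*$, of shape $(2,1)$.

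For two hashed columns the universe is $\mathbb N^2$. Whether the keys are equal or independent, the group preserves the relation "$c$ has the first coordinate of $a$ and the second coordinate of $b$". The points $a_i=(i,0)$, $b_j=(0,j)$ and $c_{ij}=(i,j)$ form a grid.

The order-preserving permutations of $\mathbb Q$ preserve $\le$, which has ladders of every length. For translations of $\mathbb Z$, the stabilizer of $0$ is trivial, so obstruction (a) holds.

*b) Gaps:* No group on a countably infinite universe has a rate strictly between $\sqrt N$ and $N^{2/3}$. Distortion $o(N/\log N)$ can always be improved to $N^{1-\Omega(1)}$. If distortion $o(N)$ is possible with $\epsilon=100$ and $\delta=0.99$, then it is possible with $\delta=0$ for every fixed $\epsilon>0$.

*c) The Group Structure Is Needed:* The formula of Theorem 1 fails for more general ways of forgetting labels. Take $X=\mathbb Z$ and reveal only the counts, together with which occupied values immediately follow which others. Measure distance by the number of insertions and deletions, with free moves between datasets that reveal the same information. The compositions of $N$ give at least $2^{N-1}$ classes.

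Now choose a uniformly random residue modulo $k+1$ and delete all users in that residue class. What remains is a collection of separated blocks of $k$ points, which can be permuted freely. Theorem 4 gives total distortion at most $N/(k+1)+O_k(N^{k/(k+1)})$. As $k$ is arbitrary, the optimal distortion is $o(N)$ although the number of classes is exponential.

## VII. Related Work

*a) Frequency Lists:* Hay et al. [14] studied private sorted degree sequences, and Blocki, Datta and Bonneau [4] introduced the L1 problem. Aldà and Simon [1] proved a lower bound of order $\sqrt{N/\epsilon}$ for small $\epsilon$. Suresh [21] and Manurangsi [17] determined the optimal dependence on $\epsilon$ and gave efficient mechanisms with $\delta=0$. Ghazi et al. [12] treated the shuffle and pan-private models. All of this work concerns the full symmetric group, and we do not improve its bounds for that group. We know of no earlier classification over all groups.

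*b) Techniques:* Hiding bits in a dataset and reconstructing them goes back to Dinur and Nissim [10]. Our code for shape $(1,k)$ extends the encodings of [1], [17] and [21]. Treating heavy and light items separately follows [21] and [17]. When $\Gamma$ is a path, step 4 of Algorithm 1 is Suresh's perturbation of cumulative prevalences. Moving noise to the edges of a graph of permitted changes also appears in the work of Haney et al. [13].

*c) Model Theory:* Monadic stability is due to Baldwin and Shelah [3]. We rely on their work and on the theorems of Lachlan [16], Bodor [5], and Braunfeld and Laskowski [8]. The reduction of ladders to single variables is a result of Simon [20]. Braunfeld [7] classified subexponential orbit growth, and the functions $\rho_{r,k}$ with $r\ge1$ are the logarithms of the intermediate growth rates in his list. Those results describe and count exact orbits. Our contribution is to show that the same quantities govern private approximate release.

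Stability also characterizes private learnability, through the Littlestone dimension [2]. Publishing a whole dataset needs the stronger monadic condition. Intuitively, the counts in a dataset color the universe, and monadic stability asks for stability under every coloring.

## VIII. Conclusions and Future Work

For every fixed permutation group on a countably infinite universe, we determined the order of the distortion needed to publish a dataset privately up to that group. The counting bound behind private password frequency lists is always tight up to a constant factor, once it is capped at $N$. It is sublinear exactly for the hierarchical groups.

We have not determined the dependence on $\epsilon$ for general groups, and our constants are not uniform in the group. It would be useful to have bounds for finite groups that grow with $N$. Section VI also shows that a classification of leakage that does not come from a group will need a different invariant.

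## Appendix

**Reminder of Lemma 1.** *If $G\in\mathcal H$ has shape $(r,k)$ with $r\ge1$, then $\log u_G(N)=O(\rho_{r,k}(N))$.*

*Proof of Lemma 1.* We use induction on the construction. A finite extension can only merge orbits. For a union, $u_G(N)\le u_{H_1}(N)u_{H_2}(N)$, and a finite part contributes $O(\log N)$ to the logarithm. It remains to treat $G=H^*$.

Suppose that $H$ acts on $k$ points. An orbit of $G$ is determined by a multiset of nonzero vectors in $\mathbb N^k$. For $0<\theta\le1$, the generating function of these multisets gives
$$\log u_G(N)\le\theta N-\sum_{v\ne0}\log\big(1-e^{-\theta\|v\|_1}\big)=\theta N+\sum_{j\ge1}\frac{(1-e^{-j\theta})^{-k}-1}{j}.$$
Since $(1-e^{-x})^{-1}\le1+1/x$, the numerator is at most $2^k\theta^{-k}/j$. Hence $\log u_G(N)\le\theta N+O(\theta^{-k})$. Take $\theta=N^{-1/(k+1)}$.

Now suppose that $H$ has shape $(r,k)$ with $r\ge1$. By induction we can choose $s$ with $\rho_{r,k}(s)=\Theta(\log N)$ and $u_H(s)\le N^{1/4}$. An orbit of $G$ on $\mathcal D_N$ is determined by three pieces of data.

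- The number of blocks in each nonempty $H$-orbit on $\mathcal D_s$. There are at most $(N+1)^{N^{1/4}}$ choices.
- The sizes $n_1\ge n_2\ge\cdots$ of the blocks with more than $s$ users. They form a partition of an integer at most $N$. By the preceding case with $k=1$, there are $e^{O(\sqrt N)}$ choices.
- The $H$-orbits of these larger blocks. The logarithm of the number of choices is at most $\sum_j\log u_H(n_j)=O\big(\sum_jn_j\alpha_{r,k}(n_j)\big)=O(N\alpha_{r,k}(s))$.

By Fact 1, $\log u_G(N)=O(\rho_{r+1,k}(N))$. □

**Reminder of Lemma 2.** *If $G$ is not hierarchical, then (a) some $G_P$ with $P$ finite has infinitely many orbits on $X$, or (b) some $G_P$ with $P$ finite preserves a relation with ladders of every length, or (c) $G$ preserves a relation with grids of every side.*

We use the standard terminology of [15]. A formula $\varphi(\bar x,\bar y)$ has the *order property* if it has arbitrarily long ladders of tuples. A theory is *stable* if no formula has this property. A complete theory is *monadically stable* (respectively, *monadically NIP*) if every expansion of each of its models by unary predicates is stable (respectively, NIP). We need three published results.

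**Fact 2.** (Lachlan [16], in the form given by Bodor [5, Theorems 1.1 and 1.2]) *A countable $\omega$-categorical structure is monadically stable if and only if its automorphism group lies in $\mathcal H$.*

**Fact 3.** (Baldwin and Shelah [3]) *A complete theory is monadically stable if and only if it is stable and monadically NIP.*

**Fact 4.** (Braunfeld and Laskowski [8, Theorem 1.1 and Proposition 3.11]; see also [9]) *If a complete theory is not monadically NIP, then it admits coding on tuples. In particular, some model has a formula $\varphi(\bar x,\bar y,z)$, possibly with parameters, tuples $\bar a_i,\bar b_j$ and elements $c_{ij}$, for $i,j\in\mathbb Q$, such that $\varphi(\bar a_i,\bar b_j,c_{i'j'})$ holds exactly when $(i,j)=(i',j')$.*

The next lemma is due to Simon [20]. We include a proof.

**Lemma 7.** *In an unstable theory, some formula $\psi(x,y)$ with parameters has the order property, where $x$ and $y$ are single variables.*

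*Proof:* Work in a sufficiently saturated model. Let $\varphi(\bar x,\bar y)$ have the order property, with parameters in a finite set $P$. We show that $\bar y$ can be replaced by a single variable without changing $\bar x$. Reversing a ladder exchanges the roles of its two sides, so applying this step twice proves the lemma.

By Ramsey's theorem and compactness, there is a sequence $(\bar a_i\bar b_i)_{i\in\mathbb Q}$, indiscernible over $P$, with $\varphi(\bar a_i,\bar b_j)\iff i\le j$. Write $\bar b_0=(b^1,\dots,b^t)$. The sequence $\mathcal I=(\bar a_i)_{i\ne0}$ is indiscernible over $P$ but not over $P\cup\{b^1,\dots,b^t\}$. So for some $e$, it is indiscernible over $C=P\cup\{b^1,\dots,b^{e-1}\}$ but not over $C\cup\{b^e\}$.

The type over $C\cup\{b^e\}$ of an increasing tuple from $\mathcal I$ depends only on its length and its number of negative indices. Hence there are two increasing tuples of equal length, with $v$ and $v+1$ negative indices, whose types over this set differ. We may take them to agree except in position $v+1$, with all of the shared indices outside $[-1,1]$.

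Treat $C$ and the shared entries as parameters. We obtain a formula $\psi(\bar x,y)$ such that $\psi(\bar a_i,b^e)$ holds for $-1<i<0$ and fails for $0<i<1$.

Since $\mathcal I$ is indiscernible over $C$, its part with $0<|i|<1$ is indiscernible over the parameters of $\psi$. Take any increasing tuple $\bar a'_1,\dots,\bar a'_n$ from this part. For each $j\in[n]$, consider the statement
$$\exists y\ \Big(\bigwedge_{i\le j}\psi(\bar a'_i,y)\ \wedge\ \bigwedge_{i>j}\neg\psi(\bar a'_i,y)\Big).$$
It holds for a tuple with exactly $j$ negative indices, with $y=b^e$. By indiscernibility it holds for our tuple. So $\psi$ has the order property. ∎

*Proof of Lemma 2.* Suppose first that $G$ has infinitely many orbits on $X^{t+1}$ for some $t\ge0$, and take the least such $t$. There are finitely many orbits on $X^t$. So one of them is the projection of infinitely many orbits on $X^{t+1}$. Let $P$ be the set of entries of a tuple in that orbit. Then $G_P$ has infinitely many orbits on $X$, which is (a).

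Otherwise, let $M$ be the structure on $X$ with one relation for each $G$-orbit of tuples. Its automorphism group is the closure of $G$. By the Ryll-Nardzewski theorem [15], $M$ is $\omega$-categorical and realizes every type of a finite tuple over the empty set. Every relation definable in $M$ with parameters from $P$ is preserved by $G_P$.

Since $G$ is not hierarchical, Facts 2 and 3 show that the theory of $M$ is unstable or is not monadically NIP.

If it is unstable, take $\psi(x,y)$ from Lemma 7. For each $m$, the existence of a ladder of length $m$ is a first-order property of the parameters of $\psi$. Realize the type of these parameters in $M$, and let $P$ be the set of entries of the realization. This gives (b).

If it is not monadically NIP, take $\varphi$ from Fact 4. Append its parameters to every $\bar a_i$, and pad the tuples to a common length $\ell$. The resulting formula has no parameters, so it defines a $G$-invariant relation on $M$. For each $n$, the existence of a grid of side $n$ is a first-order sentence, and it therefore holds in $M$. This gives (c). □
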